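# Tighter Bounds, Worse Policies: Information Relaxation Sampling over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information relaxation sampling (IRS) turns a penalty function into both a performance bound and a policy for a finite-horizon Bayesian bandit. We ask whether the penalty with the tighter bound must also give the better policy. For Gaussian arms and long horizons, it need not.

Thompson sampling (TS) attains the optimal Bayesian regret $\kappa\log^2T$ to first order. We prove that the IRS.V-EMax policy has asymptotically at least $4/3$ times this regret, and exactly $4/3$ times with two arms. The IRS.Index policy, which is built on the same penalty, has exactly $3/2$ times this regret with any number of arms. The IRS.V-EMax bound is nevertheless eventually the tightest of the tractable IRS bounds. It certifies a fraction $\gamma\in(0,1/3)$ of the optimal regret, where $\gamma$ is the mean of an explicit Brownian functional. None of the three constants depends on the prior.

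## 1. Introduction

A Bayesian multi-armed bandit (MAB) is a Markov decision process on beliefs. With geometric discounting it is solved by an index rule (Gittins, 1979). With a finite horizon $T$ it is usually intractable, although Lai (1987) showed that its optimal regret is asymptotic to $\kappa\log^2T$ for an explicit constant $\kappa$.

Min, Maglaras and Moallemi (2019) approach the finite-horizon problem through information relaxation (Brown, Smith and Sun, 2010). A decision maker (DM) sees all future rewards, pays a penalty for this knowledge, and solves a deterministic *inner problem*. Her expected payoff bounds the optimal value. Solving the inner problem on a sampled future, and taking its first action, defines a policy.

The simplest penalty gives TS, and the ideal one gives the optimal policy. Between them lie IRS.FH, IRS.V-Zero and IRS.V-EMax. In the experiments of Min et al., bounds and policies improve together along this list. A related index policy, IRS.Index, is typically better still. The authors explain this by reading a tighter bound as a less optimistic policy, and Jeong and Min (2024) make the same argument for budgeted bandits.

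The guarantees in both papers are of order $\sqrt{T\log T}$, and they cover neither the IRS.V-EMax policy nor IRS.Index. Finer results concern other algorithms. Lattimore (2016) bounds the finite-horizon Gittins index, which IRS.Index is meant to approximate. Atsidakou et al. (2023) prove polylogarithmic Bayesian regret bounds for upper confidence rules. Kaufmann (2018) reports simulations in which TS appears to attain Lai's constant and Bayes-UCB does not.

We determine what the IRS.V-EMax penalty achieves at Lai's scale. Specifically,

1. we find the fraction of the optimal regret that its bound certifies;
2. we show that its policy is eventually worse than TS, both in regret and in the suboptimality gap used by Min et al.;
3. and we show that IRS.Index exceeds the optimal regret by a factor of exactly $3/2$.

The loss comes from the way a clairvoyant DM treats noise. She can profit from a single pull whose reward she knows will be low, long after further observations have stopped being worth their cost to a real DM. This does not change the bound to first order. The policy, however, samples a new future in every period, and keeps finding a reason for one more pull.

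## 2. Finite-horizon Gaussian Multi-armed Bandit

### 2.1. Problem

Fix $K\ge2$ arms with independent means $\mu_a\sim\mathcal N(m_a^0,1/\nu_a)$, where $\nu_a\in(0,\infty)$. Given the means, the rewards $R_{a,1},R_{a,2},\dots$ of arm $a$ are independent $\mathcal N(\mu_a,1)$ variables. The *outcome* $\omega$ consists of all means and rewards.

After $n$ pulls, arm $a$ has posterior precision $u=\nu_a+n$ and posterior mean $m_a(u)$. We write $u_a,m_a$ for the current values and $h$ for the number of remaining periods.

With $\Delta_a=\max_c\mu_c-\mu_a$, the Bayesian regret of a policy $\pi$ is
$$\mathrm{Reg}(\pi,T)=\mathbb E\sum_{t=1}^T\Delta_{A_t}=W^{\rm TS}(T)-V(\pi,T).$$
Here $V$ is the expected total reward and $W^{\rm TS}(T)=T\,\mathbb E\max_a\mu_a$.

### 2.2. Bayesian Optimal Policy and Thompson Sampling

Let $f_a$ be the density of $\max_{c\ne a}\mu_c-\mu_a$, and put $\kappa=\frac12\sum_af_a(0)$.

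**Proposition 1 (Benchmark).** *As $T\to\infty$, $\ \inf_\pi\mathrm{Reg}(\pi,T)\sim\mathrm{Reg}(\mathrm{TS},T)\sim\kappa\log^2T$.*

The statement about the optimal policy is due to Lai (1987). The statement about TS serves only as a point of comparison. Short proofs of both are in §C.2.

## 3. Information Relaxation Sampling

### 3.1. IRS.V-EMax

For a vector $\mathbf n$ of pull counts, let $\Gamma(\mathbf n)$ be the posterior mean of $\max_a\mu_a$ after those pulls. Let
$$\rho_a(\mathbf n)=\Gamma(\mathbf n)-m_a(\nu_a+n_a)\ge0$$
be the posterior expected regret of arm $a$.

An action sequence $a_1,\dots,a_T$ generates counts $\mathbf n_0=\mathbf 0,\dots,\mathbf n_T$. Under the IRS.V-EMax penalty (Min et al., §3.4), its payoff in period $t$ is the current posterior mean of $a_t$ minus $(T-t)[\Gamma(\mathbf n_t)-\Gamma(\mathbf n_{t-1})]$. Summing by parts, as those authors do for a single arm, gives the total payoff $T\Gamma(\mathbf 0)-\sum_t\rho_{a_t}(\mathbf n_{t-1})$. We call the last sum the *cost* of the sequence.

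The bound $W^{\rm EMax}$ is the expected maximal payoff. Hence
$$W^{\rm TS}(T)-W^{\rm EMax}(T)=\mathbb EJ_T,\qquad J_T=\min_{a_1,\dots,a_T}\sum_{t=1}^T\rho_{a_t}(\mathbf n_{t-1}).\tag{1}$$

In each period, the policy $\pi^{\rm EMax}$ samples an outcome from the current belief. It then finds a cheapest sequence of length $h$ for that outcome and takes its first action. Our results hold for every tie-breaking rule.

### 3.2. IRS.Index Policy

Consider one arm against a known reward $\lambda$. On a sampled outcome, let $\hat m_i$ and $M_i$ be the posterior means of $\mu$ and $(\mu-\lambda)^+$ after $i$ further pulls. The index of Min et al. (§3.5) is $\lambda^*=\sup\{\lambda:\varphi(\lambda)\ge0\}$, where
$$\varphi(\lambda)=hM_0-\min_{1\le n\le h}\Big\{\sum_{i<n}(M_i+\lambda-\hat m_i)+(h-n)\min_{0\le i\le n}M_i\Big\}.\tag{2}$$
Thus $\varphi$ is the cost of never pulling the arm minus the least cost of a sequence that pulls it. In each period, $\pi^{\rm Index}$ draws a fresh index for every arm and pulls an arm with the largest one.

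## 4. Analysis

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Put $\psi(z)=\phi(z)-z\bar\Phi(z)$. For a standard Brownian motion $B$, define
$$Q(r)=\frac1{\sqrt r}\,\psi\Big(-\frac{r+B(r)}{\sqrt r}\Big),\qquad\gamma=\mathbb E\inf_{r>0}Q(r).$$

**Theorem 1 (Tightness of the bound).** *For every $K\ge2$,*
$$W^{\rm TS}(T)-W^{\rm EMax}(T)\sim\gamma\,\kappa\log^2T,\qquad\text{and}\qquad0<\gamma<\tfrac13 .$$

The proof shows that clairvoyance does not reduce the number of pulls of the second-best arm, to first order. It reduces their price. The DM stops pulling the best arm when its apparent advantage is smallest, and does her exploration at that moment. The variable $\inf Q$ is the resulting price as a fraction of the true gap.

**Remark 1.** In the IRS.V-Zero inner problem, each pull earns the current posterior mean, and the DM may always pull the truly best arm. Gaussian integration by parts gives $\mathbb E[(\mu_a-m_a(u))\mathbf 1\{\Delta_a=0\}]=f_a(0)/u$. Hence $W^{\rm TS}-W^{\text{V-Zero}}=O(\log T)$. Theorem 1 therefore gives $W^{\rm EMax}<W^{\text{V-Zero}}$ for large $T$, an ordering that Min et al. observed numerically. Their Theorem 2 gives $W^{\text{V-Zero}}\le W^{\rm FH}\le W^{\rm TS}$.

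The policies do not follow this order.

**Theorem 2 (Regret of IRS.V-EMax).** *For every $K\ge2$,*
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(\pi^{\rm EMax},T)}{\kappa\log^2T}\ge\frac43 .$$
*For $K=2$, the ratio converges to $4/3$.*

**Theorem 3 (Regret of IRS.Index).** *For every $K\ge2$, $\ \mathrm{Reg}(\pi^{\rm Index},T)\sim\frac32\,\kappa\log^2T$.*

Min et al. measure each policy by its *suboptimality gap*, the distance to its own bound. Since $4/3-\gamma>1$, the reversal also holds in that measure.

**Corollary 1.** *For every $K\ge2$ and all sufficiently large $T$,*
$$W^{\rm EMax}(T)-V(\pi^{\rm EMax},T)>W^{\rm TS}(T)-V(\mathrm{TS},T).$$

The proofs are in Appendix C. Here we explain the constants informally, ignoring logarithmic factors. Suppose that the second-best arm has gap $\Delta=T^{-x}$, with $0<x<1/2$. Let $\varepsilon$ be its posterior probability of being best. Reducing $\varepsilon$ to $T^{-\alpha(x)}$ takes about $2\alpha(x)\log T/\Delta^2$ pulls. Integrating over $\Delta$ gives regret $\big(4\int_0^{1/2}\alpha\big)\kappa\log^2T$. Three thresholds for $\varepsilon$ arise.

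- A real DM needs about $\Delta^{-2}$ further pulls to change her mind. They cost $1/\Delta$ and are worth $T\Delta\varepsilon$, so she stops at $\varepsilon=1/(T\Delta^2)$.
- For the clairvoyant DM, one low reward reduces $\Gamma$ by about $\Delta^2\varepsilon$ in every remaining period. That pull costs $\Delta$, so it is profitable until $\varepsilon=1/(T\Delta)$.
- IRS.V-EMax makes that pull only if it is scheduled first. The DM may prefer to wait until the leader's posterior mean has fallen, and the pull comes first with probability about $\min\{1,T\Delta^2\varepsilon\}$. Over $T$ periods this yields $\Delta^{-2}$ pulls only while $\varepsilon\ge(T\Delta^2)^{-2}$.

| Policy | Profile $\alpha(x)$ | $4\int_0^{1/2}\alpha$ |
|---|---|---|
| Optimal policy, TS | $1-2x$ | $1$ |
| IRS.V-EMax | $\min\{1-x,\ 2-4x\}$ | $4/3$ |
| IRS.Index | $1-x$ | $3/2$ |

## 5. Conclusion

**Consequences for MAB algorithms.** The advantage of IRS.V-EMax and IRS.Index over TS is confined to bounded horizons. This is consistent with the experiments of Min et al., where $T\le500$ and lower-order terms are large. We do not estimate the horizon at which the order reverses, which may be very large. We also leave open whether $4/3$ is exact for $K\ge3$.

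**Consequences for information relaxation.** A bound depends on the value of the inner problem, whereas a policy depends on the first action of its solution. A rearrangement that barely changes the value can change that action. The tightness of a bound is therefore not a sufficient criterion for choosing the penalty of a sampling policy.

## Appendix A. Preliminaries

Throughout, $L=\log T$ and $T$ is large. The number $\eta\in(0,1/10)$ is fixed, and is sent to zero at the end. Constants $C$ may depend on the prior and on $\eta$, but not on $T$ or the current belief. We write $X\gtrsim Y$ for $X\ge T^{-o(1)}Y$.

### A.1. Gaussian Estimates

For $z\ge0$, the quantities $\psi(z)$, $\bar\Phi(z)/(1+z)$ and $\phi(z)/(1+z)^2$ agree up to constant factors.

Let $F(D,s)=s\psi(D/s)$, the mean positive part of an $\mathcal N(-D,s^2)$ variable. Then $\partial_DF=-\bar\Phi(D/s)$ and $\partial_sF=\phi(D/s)$. Note also that $\Gamma$ increases with each posterior mean and each posterior variance.

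Take an arm with current belief $\mathcal N(m,1/u)$ and sampled mean $\tilde\mu$. After $i$ sampled rewards, its posterior mean has changed by
$$X_i=\frac{S_i+i(\tilde\mu-m)}{u+i},$$
where $S$ is a standard Gaussian walk independent of $\tilde\mu$. The increments of $X$ are independent centered Gaussians. Their standard deviations are at most $1/u$, and their variances sum to $1/u$. Hence
$$\mathbb P[\sup_iX_i\ge\xi]=\mathbb P[\inf_iX_i\le-\xi]\le e^{-u\xi^2/2}\qquad(\xi\ge0).\tag{3}$$

The first increment has standard deviation $\delta_u=(u(u+1))^{-1/2}$. We say that the arm *dips* if $X_1\le-\delta_u$, which has probability $\bar\Phi(1)$.

Suppose that $z\ge0$, $s\ge u^{-1/2}$ and $D/s\le z+1/(1+z)$. Integrating $\partial_DF$ over an interval of length $\delta_u/(1+z)$ gives a constant $c_1>0$ such that
$$F(D,s)-F(D+\delta_u,s)\ge\frac{\delta_u}{1+z}\bar\Phi\Big(z+\frac2{1+z}\Big)\ge\frac{c_1\psi(z)}u.\tag{4}$$

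**Lemma 1.** *For $g>0$ and every integer $0\le J\le u$,*
$$\mathbb P[X_i>-gi\ \ \forall i\ge1]\ge\min\{1,gu\}/C,$$
$$\mathbb P[X_i\ge-gi\ \ \forall i\le J]\le C\big(gu+u^{-1/2}+(J+1)^{-1/2}\big).$$

*Proof.* The first event occurs if $\tilde\mu\ge m$, $S_1\ge1$, and $S_i+gui>0$ for all $i\ge1$. Embedding $S$ in a Brownian motion bounds its probability below by $\frac12\bar\Phi(1)(1-e^{-2gu})$.

The second event implies $S_i+\theta i\ge0$ for all $i\le J$, where $\theta=|\tilde\mu-m|+2gu$. For fixed $\theta\le1$, let $q_n$ be the probability that these inequalities hold up to time $n$. Sparre Andersen's identity (Feller, 1971, §XII.7) gives, for $0\le y<1$,
$$\sum_{n\ge0}q_ny^n=\exp\sum_{n\ge1}\frac{y^n}n\Phi(\theta\sqrt n)\le(1-y)^{-1/2}e^{C\theta/\sqrt{1-y}}.$$
Take $n=\lfloor\min\{J,\theta^{-2}\}\rfloor$ and $y=n/(n+1)$. Since $q_n$ is decreasing, we obtain $q_J\le C(\theta+(J+1)^{-1/2})$. This bound is trivial for $\theta>1$. Now average over $\tilde\mu$. ∎

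### A.2. Estimation Errors

On the true outcome, put $Z_a(u)=\sqrt u\,(m_a(u)-\mu_a)$ and
$$\zeta(d)=\max_a\sup_u\big(Z_a(u)^2-\tfrac12|\log(ud^2)|\big)^+ .$$

**Lemma 2.** *We have $\mathbb Ee^{0.4\zeta(d)}\le C$, uniformly in $d>0$. The same holds conditionally on any value in $[0,1]$ of one difference $\mu_b-\mu_a$. It also holds conditionally on any value of the vector $\mu$ in a fixed bounded set.*

*Proof.* In each case, $\sqrt uZ_a(u)$ is a Gaussian process with independent centered increments, bounded mean, and variance at most $u$. Consider the block $1.1^k\le ud^2<1.1^{k+1}$. By the maximal inequality, $|Z_a|$ exceeds $y$ somewhere in this block with probability at most $Ce^{-y^2/2.4}$. Summing over $k\in\mathbb Z$ gives $\mathbb P[\zeta(d)>y]\le Ce^{-y/2.4}$. ∎

### A.3. Integrating over the Prior

Let $\alpha$ be one of the three profiles in §4.

**Upper bounds.** For an arm with $\Delta_a>T^{-1/2}$, put $d=\min\{\Delta_a,1\}$, $\zeta=\zeta(d)$ and $\ell=L\,\alpha(\log(1/d)/L)$. Define
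$$N_0=\frac{(1+\zeta)\sqrt L}{d^2},\qquad N_1=\frac{e^{\zeta/3}L^{3/4}}{d^2},\qquad N=\max\Big\{N_1,\frac{2\ell}{(1-5\eta)^2d^2}\Big\}.$$
These are functions of $\omega$. For large $T$ we have $N_0\le N_1$, and the definition of $\zeta$ gives
$$|m_c(u)-\mu_c|<\eta d\quad\text{for all arms }c\text{ and all }u\ge N_0.\tag{5}$$

Each $f_a$ is bounded and continuous. Gaps below $T^{-1/2}$ therefore contribute $O(1)$ to the regret of any policy. Substituting $\Delta_a=T^{-x}$ gives
$$\sum_a\mathbb E\Big[\frac{2\ell\Delta_a}{d^2};\ \Delta_a>T^{-1/2}\Big]\sim\Big(4\int_0^{1/2}\alpha\Big)\kappa L^2 .$$
Lemma 2 gives $\mathbb E[\Delta_aN_1;\Delta_a>T^{-1/2}]=O(L^{7/4})$. To see this for $\Delta_a\le1$, sum over the possible best arms $b$ and condition on $\mu_b-\mu_a$. For $\Delta_a>1$, use Hölder's inequality.

Thus $\limsup\mathrm{Reg}/(\kappa L^2)\le4\int\alpha$ follows from the following statement.

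**(U)** *Apart from pulls whose total Bayesian regret is $o(L^2)$, the expected number of pulls of arm $a$ made while $u_a>N$, given $\omega$, is at most $CN_1+CL^{-1/8}N$.*

**Lower bounds.** Fix an arm $a$, distinct values for the other means, and $x\in(0,1/2)$. Let $b$ be the best of the other arms, and set
$$\mu_a=\mu_b-\Delta,\qquad\Delta=T^{-x},\qquad\ell=\alpha(x)L,\qquad n=2(1-\eta)\ell/\Delta^2 .$$
We call this a *near tie*, and call the arms other than $a$ and $b$ *far*. In a near tie, constants may also depend on $x$ and on the fixed means. By the law of the iterated logarithm, the event
$$\mathcal G=\{|Z_c(u)|\le L^{1/4}\text{ for all }c\text{ and all }u\le\nu_c+T\}$$
has conditional probability tending to one.

Let $p_a$ be the prior density of $\mu_a$, and let $\Delta_{\min}$ be the smallest positive gap. For any $Y_T\ge0$, a change of variables gives
$$\frac{\mathbb E[Y_T;\ T^{-1/2}<\Delta_{\min}<1]}{L^2}=\sum_a\int_0^{1/2}\mathbb E\Big[p_a(\mu_b-\Delta)\,\mathbf 1\{a\text{ is second best}\}\,\frac{\Delta\,\mathbb E[Y_T\mid\mu]}L\Big]dx.\tag{6}$$
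The outer expectation on the right is over the other means, and $\mathbb Ep_a(\mu_b)=f_a(0)$. Fatou's lemma now gives the following statement.

**(L)** *Suppose that, for every $\eta$ and every near tie, $Y_T\ge(1-2\eta)n\Delta$ with probability tending to one. Then $\liminf\mathbb EY_T/(\kappa L^2)\ge4\int\alpha$.*

## Appendix B. A Single Decision

In this appendix, counts are measured from the current belief, and probabilities refer to the sampled outcome. We write $A$ for the action of $\pi^{\rm EMax}$, and assume $h\le T$.

The cost of a sequence is $\sum_{t<h}\Gamma(\mathbf n_t)$ minus a term that depends only on the final counts. Suppose that the first pull of arm $c$ occurs at step $j+1\ge2$. Moving it to the front lowers the cost by
$$\Gamma(\mathbf n_j)-\Gamma(\mathbf 0)+\sum_{t<j}\big[\Gamma(\mathbf n_t)-\Gamma(\mathbf n_t+\mathbf e_c)\big].\tag{7}$$
If $c$ is never pulled, prepending it and deleting the last action lowers the cost by at least
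$$\sum_{t<h-1}\big[\Gamma(\mathbf n_t)-\Gamma(\mathbf n_t+\mathbf e_c)\big]-\rho_c(\mathbf 0).\tag{8}$$

### B.1. IRS.V-EMax with Two Arms

Let $X_i$ and $Y_k$ be the sampled changes in the posterior means of arms 1 and 2. Put
$$D_{ik}=m_1-m_2+X_i-Y_k,\qquad s_{ik}^2=\frac1{u_1+i}+\frac1{u_2+k},\qquad M_{ik}=F(D_{ik},s_{ik}).$$
At counts $(i,k)$, arm 1 costs $M_{ik}$ and arm 2 costs $M_{ik}+D_{ik}$. Also, $\Gamma(i,k)=m_1+X_i+M_{ik}$. Write $D=D_{00}$, $s=s_{00}$ and $z=D^+/s$.

**Lemma 3 (The less sampled arm is explored).** *There is a constant $C_1$ such that, if*
$$u_1\ge C_1(1+z)^4u_2\qquad\text{and}\qquad hs\psi(z)\ge C_1(1+z),$$
*then $\mathbb P[A=2]\ge\min\{1,\psi(z)u_1/u_2\}/C$.*

*Proof.* Put $g=c_1\psi(z)/(3u_2)$. Consider the event that arm 2 dips and
$$-gi<X_i\le C_0(1+z)/\sqrt{u_1}\qquad\text{for all }i\ge1 .$$
By Lemma 1, the lower constraint has probability at least $\min\{1,\psi(z)u_1/u_2\}/C\ge\psi(z)/C$. By (3), the upper constraint fails with at most half this probability if $C_0$ is large. So the event has the required probability. We show that $A=2$ on it, once $C_1$ is large relative to $C_0$.

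The first hypothesis gives
$$D_{i0}/s_{i0}\le z\sqrt{1+u_2/u_1}+C_0(1+z)\sqrt{u_2/u_1}\le z+1/(1+z).$$
By (4), $\Gamma(i,0)-\Gamma(i,1)\ge3g$ for every $i$. Changing first the variance of arm 1 and then its mean gives, for $j\ge1$,
$$\Gamma(j,0)-\Gamma(0,0)\ge-\frac{\phi(z)\,j}{u_1^2s}-X_j^->-2gj .$$
The last step uses $\phi(z)\le C(1+z)^2\psi(z)$ and the first hypothesis. Hence (7) is positive for $c=2$.

The second hypothesis forces $h\ge2$, and
$$3g(h-1)\ge c_1hs^2\psi(z)/4>s(1+z)\ge\rho_2(\mathbf 0).$$
So (8) is also positive, and every cheapest sequence starts with arm 2. ∎

**Lemma 4 (The trailing arm is rarely pulled).** *Suppose that $D>0$.*

*(a) For every $\delta\in(0,1)$,*
$$\mathbb P[A=2]\le C_\delta\Big[L\Big(1+\frac{u_1}{u_2}\Big)e^{-(1-\delta)z^2/2}+u_1^{-1/2}+h^{-1/2}\Big].$$

*(b) There is a constant $C_2\ge1$ with the following property. If $w\ge1$, $\xi\ge0$, $D\ge\xi+(w+1)s$ and $hse^{-w^2/2}\le1/(2C_2L)$, then*
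$$\mathbb P[A=2]\le e^{-u_1\xi^2/2}+T^{-3}.$$

*Proof.* Let $\mathcal E$ be the event that $|Y_{k+1}-Y_k|\le L/u_2$ for all $k<T$. It fails with probability at most $T^{-3}$. We always have $s_{ik}-s_{i,k+1}\le u_2^{-3/2}$. On $\mathcal E$, the derivatives of $F$ therefore give
$$|M_{ik}-M_{i,k+1}|\le g(w):=C_2Le^{-w^2/2}/u_2\tag{9}$$
whenever $D_{ik}/s_{ik}$ and $D_{i,k+1}/s_{i,k+1}$ are both at least $w\ge0$.

*Part (a).* We may assume $z\ge2$. Put
$$w=\Big(\inf_k\frac{D-s-Y_k}{s_{0k}}\Big)^+,\qquad g=g(w),\qquad J=\Big\lfloor\min\Big\{u_1,\frac h2,\frac s{2g}\Big\}\Big\rfloor .$$
These quantities are independent of $X$.

The process $\bar\Phi((D-s-Y_k)/s_{0k})$ is the posterior probability that $\mu_2+s>\mu_1$. It is thus a martingale, and $\mathbb P[\bar\Phi(w)>y]\le\bar\Phi(z-1)/y$. Since $e^{-w^2/2}\le C_\delta\bar\Phi(w)^{1-\delta/2}$, it follows that
$$\mathbb Eg\le C_\delta Le^{-(1-\delta)z^2/2}/u_2.\tag{10}$$

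Let $j$ be the first $i$ with $X_i<-2gi$. We claim that $A=1$ if $\mathcal E$ holds and
$$j\le J,\qquad\sup_kY_k\le D-2s,\qquad\sum_{i<h}M_{i0}<hs/2.\tag{11}$$

For $i<j$ we have $X_i\ge-s$, so $D_{ik}\ge\max\{s,ws_{ik}\}$ for every $k$. A sequence with fewer than $j$ pulls of arm 1 thus costs at least $hs/2$. By (11), always pulling arm 1 is cheaper.

Now take a sequence that pulls arm 2 before its $j$th pull of arm 1. Let the last such pull be made at counts $(i,k)$. Postponing it to $(j,k)$ changes the cost by
$$\Gamma(j,k)-\Gamma(i,k)+\sum_{l=i}^{j-1}(M_{lk}-M_{l,k+1}).$$
By (9), the sum is at most $g(j-i)$. Moreover, $X_j<X_i-2g(j-i)$, and the right side is at least $-s$. The derivative of $\Gamma$ in the mean of arm 1 is at least $1/2$ while arm 1 leads. Hence $\Gamma(j,k)-\Gamma(i,k)<-g(j-i)$, and the postponement lowers the cost. This proves the claim.

The last two conditions in (11) fail with probabilities at most $e^{-(z-2)^2/2}$ and $2\psi(z)$, by (3) and Markov's inequality. For the first condition, note that $\sqrt{g/s}\le gu_1+u_1^{-1/2}$. Lemma 1 then gives
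$$\mathbb P[j>J\mid Y]\le C(gu_1+u_1^{-1/2}+h^{-1/2}).$$
Combining these bounds with (10) proves (a).

*Part (b).* Suppose that $\mathcal E$ holds and $\inf_iX_i\ge-\xi$. By (3), it suffices to show that always pulling arm 1 is then strictly cheapest. Put $k_0=\lceil su_2/L\rceil$. For $k<k_0$ we have $Y_k\le s$, and so $D_{ik}\ge ws$ for all $i$.

A sequence with at least $k_0$ pulls of arm 2 costs at least $k_0s\ge1/L$. Always pulling arm 1 costs at most $hs\psi(w)<1/L$.

By (9), a sequence with $1\le k<k_0$ pulls of arm 2 costs at least
$$ks+\sum_{i<h-k}M_{i0}-hk\,g(w).$$
Always pulling arm 1 costs at most $\sum_{i<h-k}M_{i0}+ks\psi(1)$. This is smaller, because $hg(w)\le s/2$ and $\psi(1)<1/2$. ∎

### B.2. IRS.Index

**Lemma 5.** *Consider an arm with belief $\mathcal N(m,s^2)$. Let $z_h\ge0$ solve $(h-1)c_1s\psi(z)=z$, and put $U=m+z_hs$.*

1. *We have $\lambda^*\ge m$ always, and $\mathbb P[\lambda^*\ge U]\ge\bar\Phi(1)$.*
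2. *The posterior mean of $(\mu-U)^+$ is at most $C\sqrt L/h$.*
3. *If $w\ge1$ and $hse^{-w^2/2}\le1/(2C_2L)$, then $\mathbb P[\lambda^*>m+(w+1)s]\le T^{-3}$.*

*Proof.* Taking $n=1$ in (2) gives $\varphi(m+zs)\ge-zs+(h-1)(M_0-M_1)^+$. The right side is nonnegative at $z=0$. By (4), it is also nonnegative at $z=z_h$ if the arm dips.

The mean in the second claim is $s\psi(z_h)$. The claim follows from the equation for $z_h$, which also gives $z_h\le C\sqrt L$.

For the third claim, repeat the proof of Lemma 4(b) with arm 1 replaced by the known reward $\lambda$, so that $X\equiv0$. On $\mathcal E$, it gives $\varphi(\lambda)<0$ for all $\lambda\ge m+(w+1)s$ simultaneously. ∎

## Appendix C. Proofs for §2 and §4

### C.1. Proof of Theorem 1

Take $\alpha(x)=1-2x$. We first study $J_T$ in a near tie, on the event $\mathcal G$.

**The price of exploration.** For $r=u\Delta^2$, define
$$Q_T(r)=F(\mu_a-m_b(u),u^{-1/2})/\Delta=r^{-1/2}\psi\big(-\sqrt r-Z_b(u)\big).$$
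By Brownian scaling, $Q_T$ converges in law to $Q$, uniformly on compact subsets of $(0,\infty)$. Moreover,
$$Q_T(r)\ge\max\big\{r^{-1/2}e^{-0.6Z_b^2}/C,\ 1-|Z_b|/\sqrt r\big\},\qquad Z_b^2\le\zeta(\Delta)+\tfrac12|\log r| .$$
The variables $\zeta(\Delta)$ are tight by Lemma 2. So the first lower bound tends to infinity as $r\to0$, and the second tends to one as $r\to\infty$, in probability and uniformly in $T$.

Likewise, $Q(0+)=\infty$ and $Q(\infty)=1$ almost surely. Consequently $\inf Q_T$ converges in law to $\inf Q\in(0,1]$. In particular, $\gamma>0$.

**Lower bound.** While $u_a\le n$, a pull of any arm $c\ne a$ costs at least
$$F\big(m_c-m_a,(u_a^{-1}+u_c^{-1})^{1/2}\big)\ge n^{-1/2}\psi(\Delta\sqrt n+2L^{1/4})\gtrsim\Delta e^{-(1-\eta)\ell}.$$
Since $e^\ell=T\Delta^2$, it follows that
$$\text{every sequence ending with }u_a\le n\text{ has cost}\ \gtrsim e^{\eta\ell}/\Delta.\tag{12}$$

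Every other sequence pulls $a$ at all its precisions between $\eta n$ and $n$. Each of these pulls costs at least $F(m_a-m_b,u_b^{-1/2})\ge\Delta(\inf Q_T-o(1))$. Fatou's lemma in (6) now gives $\liminf\mathbb EJ_T/L^2\ge\gamma\kappa$.

**A matching sequence.** Fix $R>1$, and let $r^*$ minimize $Q_T$ on $[1/R,R]$. Use the following four stages.

1. Raise all precisions to $L^2$. This costs $O(L^3)$. Afterwards, the far arms add at most $T^{-2}$ to the cost of each pull.
2. Alternate $a$ and $b$ until $u_b=r^*/\Delta^2$. Each pull costs at most $\Delta+CL^{1/4}/\sqrt{u_b}$, for a total of $O(L^{1/4}/\Delta)$.
3. Raise $u_a$ to $2(1+\eta)\ell/\Delta^2$. Each pull costs at most $\Delta Q_T(r^*)+CL^{1/4}/\sqrt{u_a}$.
4. Pull $b$ until the end.

In the last stage, the pulls with $u_b\le L^{3/4}/\Delta^2$ cost at most $CL^{1/4}/\sqrt{u_b}$ each. From then on, the standardized lead of $b$ over $a$ is at least $L^{3/8}/C$. Once $u_b\ge L^2/\Delta^2$, it is at least $\sqrt{2\ell}$. These three ranges cost $O(L^{5/8}/\Delta)$, $o(1/\Delta)$ and $O(1/\Delta)$ respectively. Therefore
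$$\Delta J_T/L\le2(1+\eta)(1-2x)\min_{[1/R,R]}Q_T+o(1).\tag{13}$$

**Domination.** Now let the means be random. With probability $1-O(T^{-7})$, we have $|Z_c(u)|\le4\sqrt L$ for all $c$ and all $u\le\nu_c+T$. By the Cauchy–Schwarz inequality, the complementary event contributes $o(1)$ to $\mathbb EJ_T$.

On the main event, pull the arms in rotation. Retire each suboptimal arm $c$ after $\lceil C_3L/\Delta_c^2\rceil$ rounds, where $C_3$ is large. A retired arm adds at most $C/T$ to each later cost. A pull of $c$ in round $i$ costs at most $\Delta_c+C\sqrt{L/i}$. Once only the best arm remains, a pull costs at most $C/T$. Thus
$$J_T\le C\min\{L/\Delta_{\min},\sqrt{LT}\}+C\sqrt L+\sum_c\Delta_c .$$
The region excluded from (6) therefore contributes $O(L)$, and the integrand in (6) is dominated. Apply (13), and then let $R\to\infty$ and $\eta\to0$. This gives $\mathbb EJ_T\sim\gamma\kappa L^2$.

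**The inequality $\gamma<1/3$.** We use the method of mixtures (Robbins and Siegmund, 1970). Let $\epsilon\in(0,1)$. By time inversion and scaling, $\mathbb P[\inf Q\le\epsilon]$ is the probability that $(1/\epsilon+B(v),v)$ reaches the curve $\{(\xi,v):F(-\xi,\sqrt v)=1\}$. Put
$$H(\xi,v)=\int_0^{1/2}e^{-\lambda\xi-\lambda^2v/2}\,d\lambda .$$
We claim that $H\le0.415$ on this curve. Parametrize it by $z=-\xi/\sqrt v$. Then $\sqrt v=1/\psi(z)$ and $w:=1-\xi=\psi(-z)/\psi(z)$.

Suppose that $z\le1/2$. Then $0<w\le3.53$. Log-concavity gives $\psi(z)\psi(-z)\le1/(2\pi)$, so $v\ge2\pi w$. Hence
$$H\le\int_0^{1/2}e^{-\lambda+w(\lambda-\pi\lambda^2)}\,d\lambda .$$
This bound is convex in $w$. It is less than $0.394$ at $w=0$ and less than $0.413$ at $w=3.53$.

Suppose instead that $z\ge1/2$. Extending the integral to infinity gives $H\le\Phi(z)\psi(z)/\phi(z)$. The ratio $\psi(z)/\phi(z)=\int_0^\infty te^{-zt-t^2/2}dt$ is decreasing. On $[0.5,0.6]$, $[0.6,0.85]$ and $[0.85,\infty)$, we obtain the bounds $0.726\times0.562$, $0.803\times0.507$ and $0.396$. This proves the claim.

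The martingale $H(1/\epsilon+B(v),v)$ tends to zero. Since $H$ decreases in $\xi$, the martingale is at most $0.415$ until the curve is reached. Optional stopping gives $\mathbb P[\inf Q\le\epsilon]\ge\epsilon(1-e^{-1/(2\epsilon)})/0.415$. Therefore
$$1-\gamma\ge\frac1{0.415}\int_0^1\epsilon\big(1-e^{-1/(2\epsilon)}\big)d\epsilon>\frac{0.278}{0.415}>\frac23 .\qquad∎$$

### C.2. Proof of Proposition 1

Again take $\alpha(x)=1-2x$.

**Lower bound.** For a non-anticipating policy, both $\sum_t\Delta_{A_t}$ and the cost of the realized sequence have expectation $\mathrm{Reg}(\pi,T)$. Let $Y_T$ be their convex combination with weights $1-1/L$ and $1/L$. In a near tie, on $\mathcal G$, either $u_a$ ends above $n$ or (12) applies. So (L) gives the lower bound.

**Upper bound.** Let $b$ be the best arm, and put $\theta=\mu_b-\eta\Delta_a$. Consider any policy that maximizes indices $\lambda_c$ which are independent given $\omega$ and the past. Under this conditioning, put $q=\mathbb P[\lambda_b>\theta]$. The inequality of Agrawal and Goyal (2013) states that
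$$\mathbb P[A_t=a,\ \lambda_a\le\theta]\le\frac{1-q}q\,\mathbb P[A_t=b].\tag{14}$$
Indeed, let $p$ be the probability that all indices other than $\lambda_b$ are at most $\theta$. The left side is at most $(1-q)p$, and $\mathbb P[A_t=b]\ge qp$.

For TS with $u_a>N$, (5) gives $\mathbb P[\lambda_a>\theta]\le e^{-\ell}=1/(Td^2)$. This accounts for at most $d^{-2}\le N_1$ pulls in expectation.

By (14), the expected number of pulls with $\lambda_a\le\theta$ made while $u_b=u$ is at most
$$G\big(-Z_b(u)-\eta\Delta_a\sqrt u\big),\qquad\text{where }G=\min\{T,\Phi/\bar\Phi\}.$$
For fixed labels $a\ne b$, the mean $\mu_a$ is independent of arm $b$. So the joint density of $(Z_b(u),\mu_b-\mu_a)$ at $(z,y)$ is at most $C\phi(z)$. The Bayesian regret of these pulls is thus at most
$$C\sum_u\int_0^\infty\!\!\int y\,G(z-\eta y\sqrt u)\,\phi(z)\,dz\,dy=C\sum_u\frac1{\eta^2u}\int G(w)\psi(w)\,dw=O(L\log L).$$
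The last step uses $G\psi\le C/(1+w)$ on $[0,\sqrt{2L}]$; the rest of the integral is $O(1)$. This proves (U). ∎

### C.3. Proof of Theorem 2

Take $\alpha(x)=\min\{1-x,2-4x\}$.

**Lower bound for every $K$.** Work in a near tie, and fix $\omega\in\mathcal G$. Here $e^\ell=\min\{T\Delta,(T\Delta^2)^2\}$. Consider a period $t\in[T/4,T/2]$ before which at most $n$ pulls have gone to arms other than $b$. We show that, uniformly over such states,
$$\mathbb P[A\ne b]\gtrsim\min\big\{1,\ T\Delta^2e^{-(1-\eta/2)\ell}\big\}.\tag{15}$$
Multiplied by $T/4$, this exceeds $n$ by a positive power of $T$. By comparison with a binomial variable, at least $n$ suboptimal pulls then occur with probability tending to one. So (L) applies.

*Step 1: a set of relevant arms.* Put $\varepsilon=e^{-(1-\eta)\ell}$, and let $\theta$ be the fixed number $\mu_b+L/\sqrt T$. For $c\ne b$, define
$$q_c=\bar\Phi\big((\theta-m_c)\sqrt{u_c}\big),\qquad g_c=q_c/u_c,\qquad M_c=F\big(m_b-m_c,(u_b^{-1}+u_c^{-1})^{1/2}\big).$$
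On $\mathcal G$ we have $1-q_c\gtrsim1$, $q_a\gtrsim\varepsilon$ and $g_a\gtrsim\Delta^2\varepsilon$.

Every far arm satisfies $M_c\lesssim g_c+T^{-3}$. Indeed, $M_c\le T^{-3}$ if $u_c>L^2$. If $u_c\le L^2$, the standardized distances in $q_c$ and $M_c$ are $O(L)$. They differ by $O(T^{-1/3})$, because $u_b\ge T/5$.

Put $\tau=e^{-\eta\ell/(2K)}$, a fixed negative power of $T$. There are only $K-2$ far arms. Hence, for some $g\in\{\Delta^2\varepsilon\tau^i:1\le i<K\}$, no far arm has $g_c\in(\tau g,g]$. Let $\mathcal S=\{c\ne b:g_c>g\}$. Then $a\in\mathcal S$, and
$$M_c\lesssim\tau g\quad(c\notin\mathcal S\cup\{b\}),\qquad\tau g\ge\Delta^2e^{-(1-\eta/2)\ell}\ge e^{\eta\ell/2}\Delta/T.\tag{16}$$

*Step 2: a favorable sample.* Impose the following conditions, which are independent across arms.

- Every arm in $\mathcal S$ dips.
- For each $c\notin\mathcal S\cup\{b\}$, the posterior probability of a mean below $\theta$ always stays above $(1-q_c)/2$.
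- The sampled changes for arm $b$ satisfy $-\tau gi<X_i\le L/(2\sqrt T)$ for all $i\ge1$.

A martingale in $[0,1]$ that starts at $y$ stays above $y/2$ with probability at least $y/2$. Together with Lemma 1 and (3), this shows that the conditions hold with probability $\gtrsim\min\{1,T\tau g\}$. By (16), it remains to show that they force $A\in\mathcal S$.

*Step 3: the exchange.* Let $\mathbf n$ contain no pulls of $\mathcal S$, and let $c\in\mathcal S$. The derivative of $\Gamma$ in $m_c$ is the posterior probability that $c$ is best. This is at least the probability that $c$ alone has a mean above $\theta$. Integrating over a shift of length $\delta_{u_c}/L$, which changes $q_c$ by a bounded factor, gives
$$\Gamma(\mathbf n)-\Gamma(\mathbf n+\mathbf e_c)\gtrsim g_c>g.\tag{17}$$

Next, restrict the maximum in $\Gamma$ to $\mathcal S\cup\{b\}$. This lowers $\Gamma(\mathbf n)$, and it lowers $\Gamma(\mathbf 0)$ by at most $\sum_{c\notin\mathcal S\cup\{b\}}M_c\lesssim\tau g$.

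The derivative of the restricted function in the variance of $b$ is half a density, and is at most $\sum_{c\in\mathcal S}\sqrt{u_c}\lesssim1/\Delta$. Each pull of $b$ reduces that variance by $O(T^{-2})$, and $1/(T^2\Delta)\le\Delta/T$. If $\mathbf n$ contains $j\ge1$ pulls in total, (16) therefore gives
$$\Gamma(\mathbf n)-\Gamma(\mathbf 0)\ge-T^{o(1)}\tau gj .$$
By (17), expression (7) is positive for the first pull of $\mathcal S$. So a cheapest sequence that uses $\mathcal S$ starts in $\mathcal S$.

Finally, we use (8) to exclude sequences that avoid $\mathcal S$. Recall that $\rho_c(\mathbf 0)\le|m_b-m_c|+\sum_{c'\ne b}M_{c'}$.

- Suppose that every far arm has $M_c\le u_a^{-1/2}$. Then $\rho_a(\mathbf 0)\lesssim u_a^{-1/2}$. For arm $a$, the sum in (8) is $\gtrsim T\varepsilon/u_a\gtrsim e^{\eta\ell}u_a^{-1/2}$.
- Otherwise, some far arm has $M_c\gtrsim\Delta$. By (16), it lies in $\mathcal S$. Its sum in (8) is $\gtrsim T\Delta$, while $\rho_c(\mathbf 0)\lesssim1$.

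In both cases (8) is positive. This proves (15).

**Upper bound for $K=2$.** Call a pull *late* if it goes to the arm with the larger posterior mean and $hs\psi(z')<C_1(1+z')$, where $z'=|m_1-m_2|/s$. Its posterior expected regret is $s\psi(z')$. This is at most $C\sqrt L/h$, whether $z'\le\sqrt{2L}$ or not. Late pulls therefore contribute $O(L^{3/2})$ to the Bayesian regret.

Now fix $\omega$, label the best arm 1, and write $\Delta=\Delta_2$. We count the pulls of arm 2 that are not late and are made while $u_2>N$.

*Case 1: $u_1\le N_0$.* We apply Lemma 3 with the arms interchanged. By (5), the relevant $z$ is at most $|Z_1(u_1)|$. Put $r_0=N_0d^2=(1+\zeta)\sqrt L$. Use $(1+z)^4\le Ce^{0.3z^2}$, $1/\psi(z)\le Ce^{0.6z^2}$ and the definition of $\zeta$ to obtain
$$(1+z)^4u_1\le Cd^{-2}e^{0.3\zeta}r_0^{1.15}\le N_1/C_1,\qquad u_1/\psi(z)\le Cd^{-2}e^{0.6\zeta}r_0^{1.3}.$$
Thus the first hypothesis of Lemma 3 holds.

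If the second hypothesis fails with $z>0$, a pull of arm 2 is late. If it fails with $z=0$, then $h\le C\sqrt{N_0}$, which covers at most $CN_1$ periods. In all other periods the lemma applies. Summing the expected waiting times over the values of $u_1$ gives at most
$$CN_0\big(1+d^{-2}e^{0.6\zeta}r_0^{1.3}/N_1\big)\le CN_1$$
pulls of arm 2.

*Case 2: $N_0<u_1\le L^{1/8}N$.* By (5), $D\ge d/2$, and so $z^2\ge\sqrt L/8$. Outside the last $\sqrt L$ periods, Lemma 4(a) gives $\mathbb P[A=2]\le CL^{-1/4}$. The expected number of pulls of arm 2 for each value of $u_1$ is then at most $CL^{-1/4}$. This case contributes at most $CL^{-1/8}N+\sqrt L$.

*Case 3: $u_1>L^{1/8}N$.* Now $s\le d$, and (5) gives
$$(D-\eta d)/s\ge(1-4\eta)d\sqrt N\ge(1+\eta)\sqrt{2\ell}.$$

If $\Delta\le T^{-1/3}$, then $e^\ell=(T\Delta^2)^2$. Apply Lemma 4(a) with $(1-\delta)(1+\eta)^2=1$ and sum over all periods. The expected number of pulls is at most
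$$C\Big[\frac{LT^2}{N(T\Delta^2)^2}+\frac T{\sqrt N}+\sqrt T\Big]\le\frac{CL^{1/4}}{\Delta^2}\le CN_1 .$$

If $\Delta>T^{-1/3}$, then $e^\ell=Td\ge T^{2/3}$. Take $\xi=\eta d$ and $w=(1+\eta/2)\sqrt{2\ell}$. Then $hse^{-w^2/2}\le(Td)^{-\eta}$ and $u_1\xi^2\ge L^{9/8}/C$. Lemma 4(b) gives $\mathbb P[A=2]\le2T^{-3}$.

The three cases prove (U). ∎

### C.4. Proof of Theorem 3

Take $\alpha(x)=1-x$. Let $U_c$ denote the level $U$ of Lemma 5 for arm $c$.

**Lower bound.** Work in a near tie, on $\mathcal G$. Suppose that $t\le T/2$ and $u_a\le n$. Then $hu_a^{-1/2}\gtrsim T\Delta=e^\ell$, so arm $a$ has $z_h\ge(1-o(1))\sqrt{2\ell}$. Hence
$$U_a\ge\mu_a+\frac{z_h-L^{1/4}}{\sqrt{u_a}}\ge\mu_b+\frac{\eta\Delta}3 .$$

Apply Lemma 5(3) with $w=2\sqrt L$. With probability at least $1-KT^{-3}$, every arm with precision above $L^2/\Delta^2$ has an index below $\mu_b+\eta\Delta/3$. By Lemma 5(1), an arm with precision at most $L^2/\Delta^2$ is therefore pulled with probability at least $0.15$.

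There can be only $K(L^2/\Delta^2+1)=o(T)$ such pulls. So the expected number of periods $t\le T/2$ with $u_a\le n$ is $o(T)$. Thus $u_a$ exceeds $n$ with probability tending to one, and (L) applies.

**Upper bound.** Let $b$ be the best arm, and put $\theta=\mu_b-\eta\Delta_a$. Here $e^\ell=Td\ge\sqrt T$.

Suppose that $u_a>N$, and take $w=(1+\eta/2)\sqrt{2\ell}$. By (5) and Lemma 5(3), the index of $a$ is at most $\mu_a+(1-3\eta)d\le\theta$, except with probability $T^{-3}$. It remains to count the pulls of $a$ whose index is at most $\theta$.

In periods with $U_b>\theta$, Lemma 5(1) gives $q\ge\bar\Phi(1)$ in (14). Once $u_b\ge N_0$ it gives $q=1$, because then $m_b>\theta$. These periods account for at most $CN_0$ pulls in expectation.

In periods with $U_b\le\theta$, we charge the regret to the failure of an upper confidence bound, as in Russo and Van Roy (2014):
$$\Delta_a\le\eta^{-1}\sum_c(\mu_c-U_c)^+ .$$
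By Lemma 5(2), these pulls have total Bayesian regret at most $C\sum_{h\le T}\sqrt L/h=O(L^{3/2})$. This proves (U). ∎
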